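\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\def\var{\mathrm{var}}
\def\cov{\mathrm{cov}}
\def\tr{\mathrm{tr}}
\def\diag{\mathrm{diag}}
\def\cum{\mathrm{cum}}
\DeclareMathOperator*{\ave}{ave}
\def\cd{\overset{\mathcal{L}}{\longrightarrow}}
\newcommand{\sn}[1]{\|#1\|_{*}}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{\bf A Note on the Scale-Invariant Two Sample Mean Test with Bounded or Growing Sample Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Feng and Sun (2015) stated that their leave-out two-sample statistic is asymptotically normal in any dimension, when the sample sizes grow proportionally and the data have eight moments. We prove normality without requiring either sample size to grow. Consider a linear model whose innovations are independent, with uniformly integrable squares and uniformly bounded densities. If no eigenvalue of the correlation matrix dominates, the standardized statistic has a normal null limit as soon as each sample has eight observations. Seven are not enough. For i.i.d.\ entries, finite variance and a H\"older continuous distribution function are together necessary and sufficient for a normal limit at all growth rates of the dimension. For growing samples, under Lindeberg conditions and H\"older continuous marginals, we also obtain a chi-square mixture approximation and an asymptotically exact test for arbitrary dimension and correlation.
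\end{abstract}

\section{Introduction}
Let $X_{a1},\dots,X_{an_a}$, $a=1,2$, be two independent i.i.d.\ samples in $\mathbb R^p$, with means $\mu_a$ and unknown covariance matrices $\Sigma_a$ whose diagonal entries $\sigma_{ak}^2$ are positive. Put $n=n_1+n_2$ and $m=\min(n_1,n_2)$. The Behrens--Fisher problem asks for a test of
\begin{equation}
H_0:\mu_1=\mu_2\quad\mbox{against}\quad H_1:\mu_1\ne\mu_2 .
\end{equation}
For $p>n$, Hotelling's statistic is undefined. Bai and Saranadasa (1996) and Chen and Qin (2010) estimate the Euclidean distance between the means instead, so their tests depend on the units of the variables. Dividing by sample variances, as in Srivastava and Du (2008), Srivastava, Katayama and Kano (2013) and Feng et al.\ (2015), removes the units but creates a bias that accumulates over the coordinates. Park and Ayyala (2013) computed each variance without the observations used in the numerator. Feng and Sun (2015) developed this idea into a scale and shift invariant statistic $T_n$. Their Theorem 1 asserts that $T_n$ is asymptotically normal as $n,p\to\infty$, with no relation between $n$ and $p$. It assumes proportional sample sizes, a linear model with eight moments, a trace condition and a local alternative.

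For statistics that are not scale invariant, much more is now known. Xu, Zhang and Wu (2014), Wang and Xu (2022) and Huang et al.\ (2023) give chi-square mixture approximations without a trace condition, and Li (2023) treats fixed sample sizes. Zhang, Zhu and Zhang (2023) use a chi-square mixture for a scale invariant statistic with growing samples. The strongest result we know for $T_n$ itself is Theorem 3(b) of Shu and Zhu (2026). It allows arbitrary correlations and unbalanced samples, and it provides a bootstrap. It requires $m\to\infty$, sub-Gaussian coordinates, equivalence of the $L^q$ and $L^2$ norms of linear projections for some $q>2$, and $\log^3(2pm)\log m\,(\log\log m)^2=o(m)$. That theorem also covers higher order statistics and a maximum, which we do not consider.

We improve the theory of $T_n$ in three ways. First, for independent innovations and H\"older continuous marginals, we prove a central limit theorem in which each sample size may be bounded or may grow at any rate, provided that it exceeds an explicit constant. Only uniformly integrable squares are needed. With bounded samples the variance estimators are inconsistent, so the usual reduction to known variances is unavailable. Second, for H\"older continuous marginals, we bound the mean square cost of estimating the variances uniformly in the dimension and in the joint law of the coordinates. For growing samples, this replaces tail conditions by Lindeberg conditions and removes every restriction on $p$. Third, we show that finite variance and H\"older continuity cannot be dropped. In particular, the theorem of Feng and Sun needs a continuity assumption that it does not state.

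Section 2 contains the limit theorems and the test. Section 3 discusses their sharpness. All proofs are in the appendix.

\section{The test}
Let $\gamma=n_1/n_2$, and let $\ave$ denote the average over all $i\ne j$ in the first sample and $s\ne t$ in the second. The statistic of Feng and Sun is
\[
T_n=\ave\sum_{k=1}^p\frac{(X_{1ik}-X_{2sk})(X_{1jk}-X_{2tk})}{\hat\sigma^2_{1k(i,j)}+\gamma\hat\sigma^2_{2k(s,t)}},
\]
where the sample variances omit the observations in parentheses. Let $T_n^o$ be the same expression with the true variances. With $\Lambda=\diag\{(\sigma_{1k}^2+\gamma\sigma_{2k}^2)^{-1/2}\}$, define
\[
Y_{ai}=\sqrt{n_1}\Lambda(X_{ai}-\mu_a),\quad d=\sqrt{n_1}\Lambda(\mu_1-\mu_2),\quad \Omega_a=\cov(Y_{a1})/n_a,\quad R=\Omega_1+\Omega_2 .
\]
Thus $R$ is the correlation matrix of $\bar X_1-\bar X_2$. Let $\lambda$ be its largest eigenvalue, and put
\[
\tau_0^2=2\tr(R^2),\qquad \tau^2=\tau_0^2+4d^TRd .
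\]
For a random variable $\zeta$ with standardized version $\tilde\zeta$, let
\[
\ell_m(\zeta)=E\,\frac{\tilde\zeta^4}{m+\tilde\zeta^2},
\]
and let $\ell_m(\zeta)=0$ if $\zeta$ is constant. Then $\ell_m(\zeta)\to0$ is Lindeberg's condition for $m$ copies of $\zeta$, and $\ell_m(\zeta)\le m^{1-q/2}E|\tilde\zeta|^q$ for $2\le q\le4$. The marginal laws enter through
\[
\eta^2=\max_{a,k}\ell_m(X_{a1k}),\qquad Q(h)=\max_{a,k}\sup_xP(|X_{a1k}-x|\le h\sigma_{ak}).
\]
By Jensen's inequality, $1/(m+1)\le\eta^2\le1$.

Limits are taken along an arbitrary sequence of problems, in which $p,n_1,n_2$ and the two laws may all vary. We use the following conditions.
\begin{itemize}
\item[(A1)] $X_{ai}=\Gamma_az_{ai}+\mu_a$, where $\Gamma_a$ is any matrix with $p$ rows. The components of $z_{ai}$ are independent, with mean zero and variance one. Their squares are uniformly integrable over all components and along the sequence.
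\item[(A2)] $Q(h)\le Lh^\beta$ for all $h>0$, with fixed $L$ and $\beta\in(0,1]$.
\item[(A3)] $\eta\|d\|^2=o(\tau)$.
\item[(A4)] $\lambda=o(\tau)$.
\end{itemize}
Under $H_0$, (A3) is automatic and (A4) is equivalent to $\tr(R^4)=o(\tr^2(R^2))$.

\begin{thm}
Suppose that (A1)--(A4) hold and that $m>3+4/\beta$. Then, whether or not $n_1$ and $n_2$ tend to infinity,
\[
\frac{T_n-E(T_n)}{\sqrt{\var(T_n)}}\cd N(0,1).
\]
\end{thm}
If independent variables $z_l$ have densities bounded by $K$ and $\sum c_l^2=1$, then $\sum c_lz_l$ has a density bounded by $\sqrt2K$ (Rudelson and Vershynin 2015, Theorem 1.2). Hence innovations with uniformly bounded densities satisfy (A2) with $\beta=1$, and Theorem 1 then applies to all $n_1,n_2\ge8$.

The next result makes no assumption on the dependence between coordinates.
\begin{thm}
Suppose that (A2) holds and that $m>3+4/\beta$. There is a constant $C$, depending only on $L$ and $\beta$, such that for all $p,\mu_1,\mu_2$,
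\[
E(T_n-T_n^o)^2\le C\eta^2E(T_n^o)^2 .
\]
\end{thm}

When both samples grow, neither the linear model nor (A4) is needed to approximate the law of $T_n$. Discrete data can also be admitted, at the price of a bound on $p$. Consider the conditions
\begin{itemize}
\item[(B1)] $m\to\infty$, $\eta\to0$, $\ell_m(Y_{a1}^TY_{b2})\to0$ and $\ell_m(d^TY_{a1})\to0$ for $a,b\in\{1,2\}$.
\item[(B2)] $\limsup p^{1/m}Q(h)<1$ for some fixed $h>0$.
\end{itemize}
Under (B2), terms with a zero denominator are set to zero. Let $G\sim N(0,R)$.
\begin{thm}
Suppose that (B1) and (A3) hold, together with either (A2) or (B2). Then
\[
\sup_x\big|P(n_1T_n\le x)-P(\|G+d\|^2-p\le x)\big|\to0 .
\]
Moreover, $(n_1T_n-\|d\|^2)/\tau\cd N(0,1)$ if and only if (A4) holds. Under (A2), we also have $E(n_1T_n)=\|d\|^2+o(\tau)$ and $\var(n_1T_n)=\tau^2(1+o(1))$.
\end{thm}

We show in the appendix that (A1) and $m\to\infty$ imply (B1). Condition (B1) also holds if $m\to\infty$ and $\|c^TY_{a1}\|_q\le K\|c^TY_{a1}\|_2$ for all $c$, with fixed $K$ and $q>2$. Here $\|\cdot\|_q$ is the $L^q$ norm. Indeed, conditioning on one factor and then applying Minkowski's inequality in an eigenbasis gives $\|Y_{a1}^TY_{b2}\|_q\le K^2\|Y_{a1}^TY_{b2}\|_2$.

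This covers the model of Feng and Sun, whose innovations need not be fully independent. There $\eta^2=O(1/m)$, and their (C1)--(C3) imply (A3) and (A4). In the second half of their (C3) we read $\Lambda^2$ for $\Lambda$, as scale invariance requires.

If the squared standardized marginals are uniformly integrable, then $\limsup Q(h)<1$ for some $h$. Otherwise a sequence of these marginals would approach constants in $L^2$ while having variance one. So (B2) then holds whenever $\log p=o(m)$.

To obtain a critical value, we flip the signs of paired differences, as in Wang and Xu (2022), and keep the leave-out denominators fixed, as in Shu and Zhu (2026). Form $r_a=\lfloor n_a/2\rfloor$ disjoint pairs in sample $a$. For such a pair $\nu$, let $D_\nu$ be the difference of its two members divided by $\sqrt{2n_ar_a}$. With independent symmetric signs $e_\nu$, put
\[
T_n^*=\sum_{\nu\ne\nu'}e_\nu e_{\nu'}\sum_{k=1}^p\frac{D_{\nu k}D_{\nu'k}}{\hat\sigma^2_{1k(\nu,\nu')}+\gamma\hat\sigma^2_{2k(\nu,\nu')}} .
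\]
The outer sum runs over the pairs of both samples, and the variances omit the four observations in $\nu$ and $\nu'$. Fix $\alpha\in(0,1)$. Let $\hat c_\alpha$ be the upper $\alpha$ quantile of $T_n^*$ given the data, and let $c_\alpha$ be that of $\|G\|^2-p$.
\begin{thm}
Suppose that (B1) holds, together with either (A2) or (B2). Then
\[
P(T_n>\hat c_\alpha)-P(\|G+d\|^2-p>c_\alpha)\to0 .
\]
In particular, $P(T_n>\hat c_\alpha)\to\alpha$ under $H_0$.
\end{thm}
The calibration and the necessity of (A4) are proved only for $m\to\infty$. For bounded samples, Theorem 1 identifies the limit law, but we do not give an estimator of $\var(T_n)$.

\section{Sharpness}
Call a distribution function $F$ H\"older continuous if $|F(x)-F(y)|\le L|x-y|^\beta$ for some $L,\beta>0$.
\begin{thm}
(i) Let all entries $X_{aik}$ be i.i.d.\ with a fixed distribution function $F$, which has infinite variance or is not H\"older continuous. Fix $n_1,n_2\ge5$ and let $p\to\infty$. If $F$ has an atom, then $T_n$ has a zero denominator with probability tending to one. Otherwise $E(T_n^2)=\infty$ and $|T_n|/\sqrt p\to\infty$ in probability.

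(ii) Let all entries be i.i.d.\ with a fixed distribution function $F$. Then $F$ has finite variance and is H\"older continuous if and only if, along every sequence with $m,p\to\infty$, all denominators are positive with probability tending to one and $n_1T_n/\sqrt{2p}\cd N(0,1)$.

(iii) For $n_1=7$ and $n_2=8$, there is a sequence of Gaussian null models satisfying (A1)--(A4) with $\beta=1$, such that $\var(T_n)<\infty$ and $T_n/\sqrt{\var(T_n)}\to0$ in probability.
\end{thm}
For example, take the density proportional to $1/(|x|\log^2|x|)$ on $|x|<x_0$, with $x_0$ small enough that the kurtosis exceeds three. Standardize it, and let $\Gamma_a=I$, $n_1=n_2$ and $\mu_1=\mu_2$. All the assumptions of Feng and Sun hold, but $F$ is not H\"older continuous. So $T_n$ has no finite variance, and its normal approximation fails when $p$ grows fast enough.

\appendix
\section*{Appendix: Proofs}
We prove Theorems 2, 3, 1, 4 and 5 in this order. The constants $c,C$ may change from line to line and never depend on $p$. Since $n_1T_n$ is symmetric in the two samples, we assume that $n_1\le n_2$.

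\subsection*{Proof of Theorem 2}
For a set $I$ of four observations, let $S^2_{ak,I}$ be the sample variance of the variables $\xi_{aik}=(X_{aik}-\mu_{ak})/\sigma_{ak}$ of sample $a$ outside $I$. Put
\[
\pi_{ak}=(\Omega_a)_{kk},\qquad V_{k,I}=\pi_{1k}S^2_{1k,I}+\pi_{2k}S^2_{2k,I},
\]
and note that $\pi_{1k}+\pi_{2k}=1$. For weights $u_{k,I}$ that depend only on the observations outside $I$, define
\[
W[u]=\ave\sum_k(d_k+Y_{1ik}-Y_{2sk})(d_k+Y_{1jk}-Y_{2tk})\,u_{k,I},
\]
where $I$ consists of the four observations shown. Let $W_0[u]$ be the same expression with $d=0$. Then $n_1T_n=W[1/V]$ and $n_1T_n^o=W[1]$. Direct calculation gives $EW[1]=\|d\|^2$ and
\begin{equation}\label{var}
\var(W[1])=\tau^2+\sum_a\frac{2\tr(\Omega_a^2)}{n_a-1}.
\end{equation}

A square integrable function $u$ of the observations has an orthogonal Hoeffding decomposition $u=\sum_Au^A$, indexed by sets $A$ of observations (Efron and Stein 1981). Let $E_i$ integrate out observation $i$, and let $\Delta_iu=u-E_iu=\sum_{A\ni i}u^A$. We use the norm
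\[
\sn{u}^2=\sum_A\binom{|A|+2}{2}\|u^A\|_2^2=\|u\|_2^2+2\sum_i\|\Delta_iu\|_2^2+\sum_{i<j}\|\Delta_i\Delta_ju\|_2^2 .
\]
We also use Schur's inequality $\|A\circ M\|\le\|A\|\max_kM_{kk}$ for the entrywise product of positive semidefinite matrices. The first lemma is modelled on the $L^2$ bound for the divergence in Malliavin calculus; see Decreusefond and Halconruy (2019) for that calculus on product spaces.

\begin{lemma}\label{div}
If $\max_{k,I}\sn{u_{k,I}}\le\kappa$, then, with an absolute constant $C$,
\[
\|W_0[u]\|_2\le C\kappa\tau_0,\qquad \|W[u]-W_0[u]\|_2\le C\kappa(\lambda^{1/2}\|d\|+\|d\|^2).
\]
\end{lemma}
\pf Expand the product in $W[u]$. In each term, average $u_{k,I}$ over the indices that do not occur in the monomial. The term without any $Y$ has norm at most $\kappa\|d\|^2$. The others are multiples of sums $\sum_S\sum_kh_{Sk}v_{Sk}$. Here either $S=\{i,j\}$ and $h_{Sk}=Y_{ik}Y_{jk}$, or $S=\{i\}$ and $h_{Sk}=d_kY_{ik}$, with $i,j$ now labelling observations of either sample. The weight $v_{Sk}$ does not depend on the observations in $S$, and $\sn{v_{Sk}}\le\kappa$.

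The Hoeffding component of such a sum at a set $B$ is $\sum_{S\subset B}\sum_kh_{Sk}v_{Sk}^{B\setminus S}$. The number of sets $S$ in it is at most $\binom{|B\setminus S|+2}{2}$. Orthogonality, the Cauchy--Schwarz inequality and independence give
\[
E\Big(\sum_S\sum_kh_{Sk}v_{Sk}\Big)^2\le\sum_S\sum_{k,l}E(h_{Sk}h_{Sl})M^S_{kl},\qquad M^S_{kl}=\sum_A\binom{|A|+2}{2}E(v_{Sk}^Av_{Sl}^A).
\]
The matrix $M^S$ is positive semidefinite, and its entries are at most $\kappa^2$ in absolute value.

There are at most $n_an_b$ pairs from samples $a$ and $b$. They carry a coefficient $O(1/(n_an_b))$, and $E(h_{Sk}h_{Sl})=n_an_b(\Omega_a)_{kl}(\Omega_b)_{kl}$. Their sum therefore has second moment at most $C\kappa^2\|\Omega_a\|_F\|\Omega_b\|_F\le C\kappa^2\tau_0^2$. The $n_a$ singletons of sample $a$ carry a coefficient $O(1/n_a)$. Their sum has second moment at most $C\max_Sd^T(\Omega_a\circ M^S)d\le C\kappa^2\lambda\|d\|^2$.\eop

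\begin{lemma}\label{small}
Let $S^2$ be the sample variance of $N\ge2$ independent copies $\xi_1,\dots,\xi_N$ of $\xi_{a1k}$. Then
\begin{equation}\label{sb}
P(S^2\le h^4)\le N\big[e^{2h}\{Q(h)+e^{-1/h}\}\big]^{N-1}.
\end{equation}
Under (A2), there are $N_0$, $C$, $y_0\in(0,1/2]$ and $q>2$, depending only on $L,\beta$, such that
\[
E\big[(S^2)^{-6}1\{S^2\le y_0\}\big]\le C/N\quad(N\ge N_0),\qquad E(S^2)^{-q}\le C\quad(N>1+4/\beta).
\]
\end{lemma}
\pf We have $\sum_{i\ne j}(\xi_i-\xi_j)^2=2N(N-1)S^2$. So $S^2\le h^4$ implies $\sum_{j\ne i}(\xi_j-\xi_i)^2\le2(N-1)h^4$ for some $i$. Condition on $\xi_i$ and apply the exponential Markov inequality, using $E\exp\{-(\xi_j-x)^2/h^3\}\le Q(h)+e^{-1/h}$. This proves (\ref{sb}).

Under (A2), the bracket in (\ref{sb}) is at most $h^{\beta/2}$ for small $h$. Thus $P(S^2\le y)\le Ny^b$ for $y\le y_0$, where $b=\beta(N-1)/8$. When $b\ge12$, integration bounds the first expectation by $2Ny_0^{b/2}\le C/N$. This also gives the second bound for $N\ge N_0$ and any $q\le 6$.

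For the finitely many remaining $N$, note that $S^2\le y$ forces $|\xi_j-\xi_1|\le\sqrt{2Ny}$ for all $j$. Hence $P(S^2\le y)\le Cy^{\beta(N-1)/2}$, and this exponent exceeds two.\eop

\begin{lemma}\label{wt}
Let $V=\sum_a\pi_aS_a^2$ be a convex combination of one or two independent sample variances, where $S_a^2$ is based on $N_a$ copies of $\xi_{a1k}$. Put $\delta=\max_a\ell_{N_a}(\xi_{a1k})$. Let either $g\equiv1$, or $g(x)=1+x^{-3}$ with (A2) in force. Let $f$ be a $C^2$ function with $|f|,|f'|,|f''|\le g$, on $[0,\infty)$ in the first case and on $(0,\infty)$ in the second. Then
\[
\sn{f(V)-f(1)}^2\le C\delta\qquad\mbox{whenever }\min_aN_a\ge N_*.
\]
The constants $C,N_*$ are absolute in the first case and depend only on $L,\beta$ in the second.
\end{lemma}
\pf {\it Truncation.} Drop the index $a$ for the moment. We have $1/(N+1)\le\delta\le1$ and
\[
E\xi^41\{\xi^2\le N\}\le2N\delta,\qquad E\xi^21\{\xi^2>N\}\le2\delta.
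\]
Let $t$ be $N^{-1}$ times a sum of at most $N$ of the $\xi_i$. Splitting the summands at $\xi^2=N$ and centering both parts gives $t=t'+t''$, with $Et'^4\le CN^{-2}$ and $Et''^2\le2\delta/N$. Also $\min(1,t^4/N^2)\le16t'^4/N^2+4t''^2/N$. Therefore
\begin{equation}\label{trunc}
E\min(1,\xi^4/N^2)\le C\delta/N,\qquad E\min(1,t^4/N^2)\le C\delta/N^2 .
\end{equation}

{\it The $L^2$ norm.} Write $S^2-1=N^{-1}\sum(\xi_i^2-1)-\sum_{i\ne j}\xi_i\xi_j/\{N(N-1)\}$. The second term has second moment $O(N^{-2})$. After the same splitting, the first consists of a part with second moment at most $2\delta$ and a part with first absolute moment at most $4\delta$. Hence $E\min\{1,(V-1)^2\}\le C\delta$. If $g\equiv1$, this gives $\|f(V)-f(1)\|_2^2\le C\delta$. In the other case it gives that bound on $\{V>y_0\}$. Lemma \ref{small} gives it on $\{V\le y_0\}$, because $V\ge\min_aS_a^2$.

{\it A weighted moment bound.} For a set $J$ of observations, let $\bar\xi_a$ be the mean of its members in sample $a$, and let $SS_a(J)$ be their sum of squared deviations from $\bar\xi_a$. Put
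\[
V_J=\sum_a\frac{\pi_aSS_a(J)}{N_a-1},\qquad g_J=g(V_J)^2,\qquad b_a=\min(1,\bar\xi_a^4/N_a^2).
\]
As $J$ grows, $V_J$ increases and $g_J$ decreases. By Lemma \ref{small}, $Eg_J\le C$ if $J$ contains a third of each sample and $N_*$ is large.

Now let $J$ omit at most two observations. For any set $\mathcal A$ of sample labels,
\begin{equation}\label{half}
E\Big(g_J\prod_{a\in\mathcal A}b_a\Big)\le C\prod_{a\in\mathcal A}\frac{\delta}{N_a^2}.
\end{equation}
To see this, cut the members of $J$ in sample $a$ into two halves. Then $b_a$ is at most a constant times the sum of two variables $\min(1,t^4/N_a^2)$, one for each half. In each resulting product, bound $g_J$ by $g_{J'}$, where $J'$ omits the halves that occur. The factors are then independent, and (\ref{trunc}) applies.

{\it Differences.} For $i\notin J$ in sample $a$, put $\theta_i=\pi_a(\xi_i-\bar\xi_a)^2/N_a$. By (\ref{trunc}), conditionally on the observations in $J$,
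\begin{equation}\label{th}
E\{\min(1,\theta_i^2)\mid J\}\le C(\delta/N_a+b_a).
\end{equation}
If $J$ omits only $i$, then $V=V_J+\theta_i$. Hence $\|\Delta_if(V)\|_2^2\le E\{f(V)-f(V_J)\}^2\le C\delta/N_a$ by (\ref{half}) and (\ref{th}).

Next let $J$ omit $i$ in sample $a$ and $j$ in sample $a'$. Then $V=V_J+\theta_i+\theta_j+\theta_{ij}$, where $\theta_{ij}=0$ if $a\ne a'$, and otherwise
\[
\theta_{ij}=-\frac{2\pi_a(\xi_i-\bar\xi_a)(\xi_j-\bar\xi_a)}{N_a(N_a-1)} .
\]
In the latter case,
\[
E\{\min(1,\theta_{ij}^2)\mid J\}\le\min\{1,C(1+\bar\xi_a^2)^2/N_a^4\}\le C(N_a^{-4}+b_a).
\]
The contraction $\Delta_i\Delta_j$ annihilates functions that are free of $\xi_i$ or free of $\xi_j$. So $\|\Delta_i\Delta_jf(V)\|_2$ is at most the $L^2$ norm of the left side of
\begin{multline*}
|f(V)-f(V_J+\theta_i)-f(V_J+\theta_j)+f(V_J)|\\
\le Cg(V_J)\{\min(1,|\theta_{ij}|)+\min(1,\theta_i)\min(1,\theta_j)\}.
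\end{multline*}
This inequality holds because $V\ge V_J$ and $\theta_i,\theta_j\ge0$. Given $J$, the variables $\theta_i$ and $\theta_j$ are independent. Using (\ref{half}), (\ref{th}) and $b_a^2\le b_a$, we obtain $\|\Delta_i\Delta_jf(V)\|_2^2\le C\delta/(N_aN_{a'})$. Summing over $i$ and $j$ proves the lemma.\eop

We now claim that the weights $w=1/V_{k,I}$ of $T_n$ satisfy
\begin{equation}\label{w1}
\sn{w-1}\le C\eta .
\end{equation}
If $n_1\ge N_*+4$, apply Lemma \ref{wt} to $f(x)=1/(2x)$. Otherwise $\eta\ge c$, and it suffices to bound $\sn{w}$. If also $n_2<N_*+4$, then $\sn{w}\le C\|w\|_2\le C$ by Lemma \ref{small}.

It remains to consider $n_1<N_*+4\le n_2$. Suppressing $k$ and $I$, put
\[
w'=\frac{1}{\pi_1S_1^2+\pi_2},\qquad f(x)=\frac{\pi_1S_1^2+\pi_2}{2(\pi_1S_1^2+\pi_2x)} .
\]
Then $\sn{w'}\le C\|w'\|_2\le C$ and $w-w'=2w'\{f(S_2^2)-f(1)\}$. Moreover $|f^{(r)}(x)|\le x^{-r}\max(1,1/x)$ for $r=0,1,2$. So Lemma \ref{wt} applies to the second sample, conditionally on the first. The operators $\Delta_i$ of the first sample are contractions, and their number is bounded. Thus
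\begin{equation}\label{mixed}
\sn{w-w'}^2\le C\max_k\ell_{n_2}(X_{21k}),
\end{equation}
and (\ref{w1}) follows.

By Lemma \ref{div} and $\lambda\le\tau_0$, we have $\|W[w]-W[1]\|_2\le C\eta(\tau_0+\|d\|^2)$. By (\ref{var}), $E(W[1]^2)\ge\tau_0^2+\|d\|^4$. This proves Theorem 2.\eop

\subsection*{Proof of Theorem 3}
The function $\phi(x)=x^2/(m+x)$ is convex and increasing on $[0,\infty)$, and
\begin{equation}\label{phi}
\phi(cx)\le\max(c,c^2)\phi(x)\quad(c,x\ge0),\qquad \phi((x+y)^2)\le16x^4/m+4y^2 .
\end{equation}
The next lemma is Lindeberg's replacement argument, as used for multilinear forms by Rotar' (1979) and in this problem by Wang and Xu (2022).

\begin{lemma}\label{lind}
Let $Z_i$ be independent centered square integrable vectors, and let $G_i$ be independent centered Gaussian vectors with the same covariances. For a symmetric matrix $B$ and a vector $b$, put
\[
U(Z)=\sum_{i\ne j}Z_i^TBZ_j+2\sum_ib^TZ_i .
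\]
Let $H_{ij}=Z_i^TBZ_j$ for $j\ne i$, $H_{ii}=b^TZ_i$ and $s_i^2=\sum_jEH_{ij}^2$. If $\ell_m(H_{ij})\le\delta$, $s_i^2\le C_0/m$ and $\sum_is_i^2\le C_0$, then $|Ee^{\mathrm iU(Z)}-Ee^{\mathrm iU(G)}|\le C(C_0)\sqrt\delta$.
\end{lemma}
\pf If one vector in $H_{ij}$ is replaced by its Gaussian counterpart, then, given the other vector, the result is Gaussian with unchanged conditional variance. By (\ref{phi}) and Jensen's inequality, $\ell_m$ grows by a factor of at most four. So $\ell_m(H_{ij})\le16\delta$ after any replacements.

Replace the vectors one at a time. At step $i$, $U$ equals $2H_i$ plus a term free of the $i$th vector, where $H_i=\sum_jH_{ij}$ and $EH_i^2=s_i^2$. Given the other vectors, the step does not change the first two moments of $H_i$. By Taylor's formula, it costs at most $CE\min(H_i^2,|H_i|^3)$, summed over the two versions of $H_i$.

Given the $i$th vector, the $H_{ij}$ with $j\ne i$ are independent and centered. Split each $H_{ij}$ at the level $\sqrt m\|H_{ij}\|_2$, and for $j\ne i$ center both parts conditionally. This gives $H_i=H'+H''$, with $EH'^4\le Cm\delta s_i^4$ and $EH''^2\le C\delta s_i^2$. By (\ref{phi}), $\ell_m(H_i)\le C\delta$. Since $s_i^2\le C_0/m$,
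\[
E\min(H_i^2,|H_i|^3)\le s_i\{EH_i^2\min(1,H_i^2)\}^{1/2}\le Cs_i^2\sqrt\delta .
\]
Summing over $i$ proves the lemma.\eop

We first find weights $w_{k,I}$, for all sets $I$ of four observations, that depend only on the observations outside $I$ and satisfy
\begin{equation}\label{w2}
\max_{k,I}\sn{w_{k,I}-1}\le C\eta,\qquad P(w_{k,I}=1/V_{k,I}\mbox{ for all }k,I)\to1 .
\end{equation}
Under (A2), take $w=1/V$ and use Lemma \ref{wt}.

Under (B2), $p^{1/m}$ is bounded, because Chebyshev's inequality bounds $Q(h)$ away from zero. So we can fix a smaller $h<1$ for which $q_h=e^{2h}\{Q(h)+e^{-1/h}\}$ eventually satisfies $p^{1/m}q_h\le\rho<1$. By (\ref{sb}), the probability that some $S^2_{ak,I}\le h^4$ is at most
\[
C\sum_ap\,n_a^5q_h^{n_a-5}\le C\sum_an_a^5\rho^{n_a}\to0.
\]
Take $w=f(V)$, where $f(x)=1/x$ for $x\ge h^4$ and $f,f',f''$ are bounded and continuous. Lemma \ref{wt} with $g\equiv1$, applied to a multiple of $f$, gives (\ref{w2}).

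Lemma \ref{div}, (B1) and (A3) now yield $\|W[w]-W[1]\|_2=o(\tau)$. Under (A2), this and (\ref{var}) prove the statements about the mean and variance.

Let the $Z_i$ be the vectors $Y_{1i}/n_1$ and $-Y_{2s}/n_2$. With $B=I$ and $b=d$, we have $\|W[1]-\|d\|^2-U(Z)\|_2\le C\tau_0/m$. For $i$ in sample $a$,
\[
s_i^2\le\{d^T\Omega_ad+\tr(\Omega_aR)\}/n_a\le\tau^2/n_a .
\]
So Lemma \ref{lind} applies to $tU/\tau$ for every fixed $t$, with $\delta\to0$. With $G=\sum_iG_i$,
\[
U(G)=\|G+d\|^2-\|d\|^2-\sum_i\|G_i\|^2,
\]
and the last sum has mean $p$ and variance at most $\tau_0^2/m$. Hence the characteristic functions of $(n_1T_n-\|d\|^2)/\tau$ and $\zeta=(\|G+d\|^2-p-\|d\|^2)/\tau$ differ by $o(1)$ pointwise.

A Gaussian polynomial $\zeta$ of degree two and variance one satisfies $\sup_xP(|\zeta-x|\le\epsilon)\le C\sqrt\epsilon$ (Carbery and Wright 2001, Theorem 8). So the laws of $\zeta$ are tight and their subsequential limits are continuous. P\'olya's theorem then gives the uniform approximation.

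For $r\ge2$, the $r$th cumulant of $\zeta$ is $2^{r-1}(r-1)!\{\tr(R^r)+r\,d^TR^{r-1}d\}/\tau^r$. It lies between $(\lambda/\tau)^r$ and $C_r(\lambda/\tau)^{r-2}$. Thus (A4) implies $\zeta\cd N(0,1)$. Conversely, every moment of $\zeta$ is bounded. So a normal limit forces the fourth cumulant to vanish, which gives (A4).\eop

\subsection*{Proof of Theorem 1}
For bounded samples we approximate the weights by polynomials and bound cumulants. This is the scheme used by Breuer and Major (1983) for Gaussian fields. The following lemma supplies the bound for non-Gaussian innovations and general loadings.

\begin{lemma}\label{cumu}
Let $z=(z_x)$ have independent centered components bounded by $K$. For $v=1,\dots,r$, where $r\ge3$, let
\[
M_v=\sum_{k=1}^pc_{vk}\prod_{e=1}^{q_v}(\Gamma_{ve}z)_k,\qquad |c_{vk}|\le1,\quad 2\le q_v\le q,\quad \Gamma_{ve}\Gamma_{ve}^T\preceq R .
\]
Suppose that, for each $v$, the three objects $\Gamma_{v1}z$, $\Gamma_{v2}z$ and $(\Gamma_{ve}z)_{e\ge3}$ are independent. Then $|\cum(M_1,\dots,M_r)|\le C(K,q,r)\lambda\tau_0^{r-1}$.
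\end{lemma}
\pf Let $\gamma_{vek}$ be the $k$th row of $\Gamma_{ve}$. Its length is at most one. Expand the cumulant over $k_1,\dots,k_r$. By the formula of Leonov and Shiryaev (1959), a joint cumulant of products is the sum, over all partitions of the factors $(v,e)$ that connect $1,\dots,r$, of the product of the joint cumulants of the blocks. A block $B$ has cumulant
\[
\sum_x\cum_{|B|}(z_x)\prod_{(v,e)\in B}\gamma_{vek_v}(x).
\]

Fix a partition. Call a block internal if it involves only one $v$, and external otherwise. The cumulant of an internal block is a bounded function of $k_v$, and we absorb it into $c_{vk_v}$. It vanishes if the block contains $(v,1)$ or $(v,2)$, by centering and independence. We may therefore assume that the set $\mathcal E_v$ of factors of $M_v$ lying in external blocks has at least two elements.

Consider the array $F_v=\sum_kc_{vk}\bigotimes_{e\in\mathcal E_v}\gamma_{vek}$. Its Euclidean norm satisfies
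\[
\|F_v\|^2=\sum_{k,l}c_{vk}c_{vl}\prod_{e\in\mathcal E_v}(\Gamma_{ve}\Gamma_{ve}^T)_{kl}\le C\tau_0^2 .
\]
A flattening of $F_v$ is the matrix obtained by dividing its indices into two nonempty groups. It has the form $P_1^T\diag(c_{vk})P_2$, where each $P_jP_j^T$ is an entrywise product of matrices $\Gamma_{ve}\Gamma_{ve}^T$. By Schur's inequality, every flattening has operator norm at most $C\lambda$. In particular, fixing one index of $F_v$ leaves an array of norm at most $C\lambda$.

Give each external block $B$ an index $x_B$. Let $F_v'$ be the subarray of $F_v$ in which factors of the same block have equal indices. Absorb each bounded factor $\cum_{|B|}(z_{x_B})$ into one of the arrays containing $x_B$. The three bounds above remain true for $F_v'$. The contribution of the partition is $\sum_{(x_B)}\prod_vF_v'$.

Whenever each index occurs in at least two arrays, such a sum is at most the product of their Euclidean norms in absolute value. This follows by applying the Cauchy--Schwarz inequality to one index at a time. We gain a factor $\lambda/\tau_0$ over this bound in each of two cases.

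Suppose first that some index $x_B$ occurs in at least three arrays. Fix it, and apply the product bound to the sum over the other indices. Bound the slice of one of these arrays by $C\lambda$. Then sum over $x_B$, which still occurs in at least two arrays. The result is at most $C\lambda\tau_0^{r-1}$.

Otherwise every index occurs in exactly two arrays. Since the partition is connecting and $r\ge3$, some $F_v'$ shares indices with two different arrays. Let $F_{v'}'$ be one of them, and sum $F_v'F_{v'}'$ over their common indices. This applies a flattening of $F_v'$ to $F_{v'}'$, so it produces an array of norm at most $C\lambda\tau_0$. The product bound again gives $C\lambda\tau_0^{r-1}$.\eop

Write each innovation as $z=z'+z''$, where $z'=z1\{|z|\le K\}-Ez1\{|z|\le K\}$. Then $\var(z')\le1$, and by (A1), $\var(z'')\le\epsilon_K^2$ with $\epsilon_K\to0$ as $K\to\infty$. By passing to subsequences, it suffices to treat $n_1\to\infty$ and constant $n_1$.

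\medskip\noindent{\it Case 1: $n_1\to\infty$.} Consider a standardized linear form in one innovation vector, or a standardized bilinear form in two independent ones. It is within $2\epsilon_K$ in $L^2$ of the same form in the $z'$, whose fourth moment is at most $C_K$. By (\ref{phi}), its $\ell_m$ is at most $16C_K/m+16\epsilon_K^2$. So (B1) holds, and Theorem 3 gives the result.

\medskip\noindent{\it Case 2: $n_1$ is constant.} We may assume that $n_2$ is constant or tends to infinity. Constants may now depend on the sample sizes that are constant.

{\it Step 1: removing the mean.} Here $\eta\ge c$, so (A3) gives $\|d\|^2=o(\tau)$. Hence $\tau/\tau_0\to1$ and $\lambda=o(\tau_0)$. Let $w=1/V$. By Lemma \ref{div} and (\ref{w1}), $\|n_1T_n-W_0[w]\|_2=o(\tau_0)$.

The variable $W_0[w]$ is centered, and its Hoeffding components of order two sum to $W_0[\bar w]$, where $\bar w_k=Ew_{k,I}$. Since $EV_{k,I}=1$, Jensen's inequality gives $\bar w_k\ge1$. The calculation behind (\ref{var}) then shows that
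\begin{equation}\label{low}
\var(W_0[w])\ge2\sum_{k,l}\bar w_k\bar w_lR_{kl}^2\ge\tau_0^2 .
\end{equation}
So it suffices to prove the theorem for $W_0[w]$.

{\it Step 2: reduction to boundedly many linear forms.} Suppose that $n_2\to\infty$. The argument of Case 1 gives $\max_k\ell_{n_2}(X_{21k})\to0$. By (\ref{mixed}) and Lemma \ref{div}, we can replace $w$ by $w'$ at an $L^2$ cost $o(\tau_0)$. The weight $w'$ does not depend on $s,t$ or on the second sample. Moreover, the average of $(Y_{1ik}-Y_{2sk})(Y_{1jk}-Y_{2tk})$ over $s\ne t$ equals the average of
\[
(Y_{1ik}-\bar Y_{2k}^{S})(Y_{1jk}-\bar Y_{2k}^{S^c})
\]
over all subsets $S$ of the second sample of size $\lfloor n_2/2\rfloor$. Here $\bar Y_2^S$ is the mean over $S$. If $n_2$ is constant, no replacement is needed.

In both situations, our statistic is an average of sums
\begin{equation}\label{elem}
\sum_k\frac{A_kB_k}{\Psi(U_k)+x_k},\qquad U_k=(U_{1k},\dots,U_{Nk}).
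\end{equation}
The vectors $(U_{ek})_{k\le p}$ are the retained $Y$'s of the samples of constant size, so $N$ is fixed. The function $\Psi$ is a fixed nonnegative quadratic form, and $x_k$ is $0$ or $\pi_{2k}$. The objects $A,B,U$ are linear in three disjoint sets of innovations. The covariance matrices of $A$, $B$ and each $(U_{ek})_{k\le p}$ are $\preceq CR$.

{\it Step 3: polynomial approximation.} If $A,B,u$ are independent and $A,B$ are centered, then
\begin{equation}\label{ind}
E\Big(\sum_kA_kB_ku_k\Big)^2\le\|\cov(A)\|_F\|\cov(B)\|_F\max_k\|u_k\|_2^2 .
\end{equation}
Fix $\epsilon\in(0,1/8)$. We make three changes in (\ref{elem}). By (\ref{ind}), each costs at most $\epsilon\tau_0$ in $L^2$, uniformly along the sequence.

First, replace the weight by $\psi(U_k,x_k)$, where $\psi(u,x)=1/\max\{\Psi(u)+x,y\}$ and $y>0$ is small. This is possible because the weights are bounded in $L^q$ for some $q>2$, by Lemma \ref{small}.

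Second, replace each innovation $z$ by $z'$, with $K$ large, and write $A',B',U'$ for the results. The covariances of $A-A'$ and $B-B'$ are $\preceq C\epsilon_K^2R$. The function $\psi$ is bounded and Lipschitz on $\mathbb R^N\times[0,1]$, so the weights change by at most $C_y\epsilon_K$ in $L^2$.

Third, replace $\psi$ by a fixed polynomial. The $U_k'$ are uniformly sub-Gaussian, being linear forms of bounded Euclidean length in bounded independent centered variables. Choose a trigonometric polynomial that is bounded by $\sup\psi+1$ and approximates $\psi$ uniformly on the product of a large cube and $[0,1]$. By the sub-Gaussian bound, its Taylor polynomials at $(U_k',x_k)$ converge in $L^2$, uniformly in $k$ and along the sequence. One of them serves.

{\it Step 4: cumulants.} We have obtained a centered variable $\tilde W$ with $\|W_0[w]-\tilde W\|_2\le4\epsilon\tau_0$ eventually. It is an average of linear combinations of sums $M_v$ of the type in Lemma \ref{cumu}. The number of terms in each combination, their coefficients and their degrees are bounded for fixed $\epsilon$.

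By multilinearity and Lemma \ref{cumu}, each cumulant of $\tilde W/\tau_0$ of order $r\ge3$ is $O(\lambda/\tau_0)\to0$. By (\ref{low}), $\|\tilde W\|_2\ge\tau_0/2$. Hence $\tilde W/\|\tilde W\|_2\cd N(0,1)$. This variable is within $8\epsilon$ in $L^2$ of $W_0[w]/\|W_0[w]\|_2$. Letting $\epsilon\to0$ completes the proof.\eop

\subsection*{Proof of Theorem 4}
Put $Z_\nu=\sqrt{n_1}\Lambda D_\nu$. For a pair in sample $a$, $\cov(Z_\nu)=\Omega_a/r_a$, so these covariances sum to $R$. Let $U^*=\sum_{\nu\ne\nu'}e_\nu e_{\nu'}Z_\nu^TZ_{\nu'}$. With the weights of (\ref{w2}), and with probability tending to one,
\[
n_1T_n^*-U^*=\sum_{\nu\ne\nu'}e_\nu e_{\nu'}\sum_kZ_{\nu k}Z_{\nu'k}(w_{k,\nu\cup\nu'}-1).
\]
The signs make the terms for different sets $\{\nu,\nu'\}$ orthogonal. By (\ref{ind}), the right side has $L^2$ norm at most $C\eta\tau_0=o(\tau_0)$.

Pass to a subsequence along which each ordered eigenvalue of $R/\tau_0$ converges. Then $(\|G\|^2-p)/\tau_0$ converges in law to a variable $\kappa_0N_0+\sum_{j\ge1}\kappa_j(N_j^2-1)$ of variance one, with independent standard normal $N_j$; see also Corollary 1 of Wang and Xu (2022). Let $\varphi$ be its characteristic function. Its law is continuous and its support is an interval, so its upper $\alpha$ quantile is unique.

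Following Hoeffding (1952), take a second independent set of signs $e_\nu'$. Apply Lemma \ref{lind} to the vectors $(e_\nu Z_\nu,e_\nu'Z_\nu)$, with $B=\diag(tI,t'I)/\tau_0$ and $b=0$. The bounds on $s_i^2$ hold as before. The square of a standardized kernel is at most twice the sum of four squared standardized kernels of the type in (B1). So convexity and (\ref{phi}) give $\delta\to0$.

The two halves of each vector are uncorrelated, so their Gaussian counterparts are independent. Thus the joint characteristic function of the two copies of $U^*/\tau_0$ tends to $\varphi(t)\varphi(t')$. Taking $t'=0$ and $t'=-t$ shows that $E(e^{\mathrm itU^*/\tau_0}\mid X)\to\varphi(t)$ in $L^2$. Therefore the conditional law of $n_1T_n^*/\tau_0$ converges weakly in probability to the same limit, and $(n_1\hat c_\alpha-c_\alpha)/\tau_0\to0$ in probability.

Along a further subsequence, $\|d\|^2/\tau_0$ is bounded or tends to infinity. In the first case (A3) holds, and the claim follows from Theorem 3 and the Carbery--Wright bound. In the second case $\tau=o(\|d\|^2)$. Lemma \ref{div}, (\ref{w2}) and (\ref{var}) then give $n_1T_n/\|d\|^2\to1$ in probability, and both probabilities in the theorem tend to one.\eop

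\subsection*{Proof of Theorem 5}
(i) If $F$ has an atom, each coordinate is constant across all observations with a fixed positive probability. This proves the first claim.

Let $F$ be continuous, and write $T_n=\sum_kt_k$ with i.i.d.\ $t_k$. Suppose that $Et_1^2<\infty$. We show that $F$ then has finite variance and is H\"older continuous. We drop the coordinate index.

Fix all observations except $x=X_{11}$. The terms of $t_1$ with $1\in\{i,j\}$ are affine in $x$, and the others are bounded in $x$. With positive probability, the other values of the first sample all exceed those of the second. On that event $t_1=cx+O(1)$ with $c>0$. By Fubini's theorem, $F$ has finite variance.

Next choose three compact intervals of positive mass, at mutual distances at least $c_0>0$. Any interval $J$ of length $h\le c_0/4$ is at distance at least $c_0/4$ from two of them, say $K$ and $K'$. Consider the event that $X_{11},X_{12}\in K$, that $X_{21},X_{22}\in K'$, and that all other observations lie in $J$. Its probability is at least $cF(J)^{n-4}$.

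On this event, the terms with $\{i,j\}=\{s,t\}=\{1,2\}$ are at least $ch^{-2}$. In every other term, one of the sample variances involves a point of $J$ and a point of $K\cup K'$. Its denominator is then at least $c\,\mathrm{dist}(J,K\cup K')^2$, while its numerator is at most $C\,\mathrm{dist}(J,K\cup K')^2$ in absolute value. Hence $t_1\ge ch^{-2}-C$, uniformly in the position of $J$. It follows that $F(J)^{n-4}\le Ch^4$ for small $h$, so $F$ is H\"older continuous.

Under the assumption of (i) we therefore have $Et_1^2=\infty$, and so $ET_n^2=\infty$. Let $\varphi$ be the characteristic function of $t_1$. For $u\ne0$, Fatou's lemma gives
\[
|\varphi(u/\sqrt p)|^{2p}\le\exp\big[-pE\{1-\cos(u(t_1-t_2)/\sqrt p)\}\big]\to0 .
\]
By Esseen's concentration inequality and dominated convergence, for every $x>0$,
\[
P(|T_n|\le x\sqrt p)\le Cx\int_{-1/x}^{1/x}|\varphi(u/\sqrt p)|^p\,du\to0 .
\]

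(ii) If $F$ has both properties, then (A1)--(A4) hold with $R=I$ and $\tau^2=2p$. So (B1) holds and Theorem 3 applies. Otherwise, use (i) to choose $p$ large enough for each $n_1=n_2\ge5$.

(iii) Let $X_{1i}\sim N(0,I)$ and $X_{2s}=\epsilon z_{2s}$ with $z_{2s}\sim N(0,I)$. Then $R=I$, and $\var(T_n)<\infty$ for $\epsilon>0$ by Lemma \ref{small} applied to the second sample. As $\epsilon\to0$, $t_1$ converges almost surely to the finite variable $t^0=\ave_{i\ne j}X_{1i1}X_{1j1}/\hat\sigma^2_{11(i,j)}$.

Consider the event that the first two of these seven observations lie in $[2,3]$, the third lies in $[-1/2,1/2]$, and the last four lie within $h\le1/2$ of the third. It has probability at least $ch^4$, and on it $t^0\ge ch^{-2}-C$, as in (i). Thus $P(t^0>x)\ge cx^{-2}$ for large $x$, and $E(t^0)^2=\infty$.

For each fixed $p$, Fatou's lemma now shows that $\var(T_n)=pEt_1^2\to\infty$ as $\epsilon\to0$, while $T_n$ converges almost surely. Choosing $\epsilon=\epsilon_p$ small enough gives $T_n/\sqrt{\var(T_n)}\to0$ in probability.\eop

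\vspace{0.5cm}\noindent{\small\bf References}\footnotesize
\begin{description}
\item Bai, Z. and Saranadasa, H. 1996. Effect of high dimension: by an example of a two sample problem, Statistica Sinica, 6, 311--329.
\item Breuer, P. and Major, P. 1983. Central limit theorems for non-linear functionals of Gaussian fields, Journal of Multivariate Analysis, 13, 425--441.
\item Carbery, A. and Wright, J. 2001. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$, Mathematical Research Letters, 8, 233--248.
\item Chen, S. X. and Qin, Y.-L. 2010. A two-sample test for high-dimensional data with applications to gene-set testing, The Annals of Statistics, 38, 808--835.
\item Decreusefond, L. and Halconruy, H. 2019. Malliavin and Dirichlet structures for independent random variables, Stochastic Processes and their Applications, 129, 2611--2653.
\item Efron, B. and Stein, C. 1981. The jackknife estimate of variance, The Annals of Statistics, 9, 586--596.
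\item Feng, L. and Sun, F. 2015. A note on high dimensional two sample mean test, arXiv:1502.05455.
\item Feng, L., Zou, C., Wang, Z. and Zhu, L. 2015. Two-sample Behrens--Fisher problem for high-dimensional data, Statistica Sinica, 25, 1297--1312.
\item Hoeffding, W. 1952. The large-sample power of tests based on permutations of observations, The Annals of Mathematical Statistics, 23, 169--192.
\item Huang, K. H., Liu, X., Duncan, A. and Gandy, A. 2023. A high-dimensional convergence theorem for U-statistics with applications to kernel-based testing, Proceedings of the 36th Conference on Learning Theory, 3827--3918.
\item Leonov, V. P. and Shiryaev, A. N. 1959. On a method of calculation of semi-invariants, Theory of Probability and its Applications, 4, 319--329.
\item Li, J. 2023. Finite sample $t$-tests for high-dimensional means, Journal of Multivariate Analysis, 196, 105183.
\item Park, J. and Ayyala, D. N. 2013. A test for the mean vector in large dimension and small samples, Journal of Statistical Planning and Inference, 143, 929--943.
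\item Rotar', V. I. 1979. Limit theorems for polylinear forms, Journal of Multivariate Analysis, 9, 511--530.
\item Rudelson, M. and Vershynin, R. 2015. Small ball probabilities for linear images of high-dimensional distributions, International Mathematics Research Notices, 2015, 9594--9617.
\item Shu, H. and Zhu, T. 2026. Joint multiplier bootstrap with leave-out standardization for growing-order U-statistics and maxima, arXiv:2612.46431.
\item Srivastava, M. S. and Du, M. 2008. A test for the mean vector with fewer observations than the dimension, Journal of Multivariate Analysis, 99, 386--402.
\item Srivastava, M. S., Katayama, S. and Kano, Y. 2013. A two sample test in high dimensional data, Journal of Multivariate Analysis, 114, 349--358.
\item Wang, R. and Xu, W. 2022. An approximate randomization test for the high-dimensional two-sample Behrens--Fisher problem under arbitrary covariances, Biometrika, 109, 1117--1132.
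\item Xu, M., Zhang, D. and Wu, W. B. 2014. $L^2$ asymptotics for high-dimensional data, arXiv:1405.7244.
\item Zhang, L., Zhu, T. and Zhang, J.-T. 2023. Two-sample Behrens--Fisher problems for high-dimensional data: a normal reference scale-invariant test, Journal of Applied Statistics, 50, 456--476.
\end{description}

\end{document}
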